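# The Oracle Cost of Learning Active Subspaces within a Bounded Radius

Claude

*Autonomous unpublished manuscript*

We determine the cost of not knowing which variables occur in which term of a non-smooth convex sum. There are $m$ Lipschitz terms, given by first-order oracles, and each depends on at most $d$ of $n\le dm$ variables. If these dependencies are known, $\tilde O(m)$ oracle calls suffice for fixed $d$. Fischer's asynchronous bundle method learns them from the subgradients it receives. We consider all methods that evaluate and return only points within $\rho\ge2$ times the given distance bound to a minimizer. For fixed $d\ge2$ and accuracy below a constant multiple of $n^{-1/8}$, we prove that the optimal number of calls is $m(1+n^{1/4}/\sqrt\rho)$ up to logarithmic factors. The lower bound holds for randomized and asynchronous methods, even if each term has two variables and two linear pieces. The upper bound is attained by a deterministic level method that probes for hidden dependencies. Methods that only move along coordinates already seen in a subgradient need $\Omega(m\min\{m,n\})$ calls at high accuracy.

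## 1 Introduction

This paper is about the oracle complexity of

$$\min_{x\in\mathbb R^n}\quad f(x):=\sum_{i=1}^m f_i(x), \tag{P}$$

where each $f_i$ is convex, $1$-Lipschitz, and depends only on the variables in a set $S_i$ of size at most $d$. We call $S_i$ the *active subspace* of $f_i$. We assume that $f$ attains its minimum $f^*$ in the Euclidean unit ball $B$. Other Lipschitz constants and distance bounds reduce to this case by scaling. One oracle call returns the value and a subgradient of one $f_i$ at one point. The task is to find $x$ with $f(x)\le f^*+\varepsilon$.

The sets $S_i$ are *not* given. One design goal of the asynchronous proximal bundle method of Fischer [5] is to exploit them nevertheless. That method records the coordinates in which a subgradient of $f_i$ has been non-zero. It uses these coordinates to judge whether the last evaluation of $f_i$ is outdated ([5], Section 6.4). We ask how much can be gained by this or any other way of learning the $S_i$.

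The answer depends on how far a method may look. A method has *reach* $\rho$ if its evaluation points and its output have norm at most $\rho$. For instance, cutting plane and level methods working on $B$ have reach 1. Put

$$\kappa:=1+\left(n/\rho^2\right)^{1/4}.$$

Throughout we assume $2\le d\le n\le dm$. The last inequality is automatic if every variable occurs in some term. Our results are as follows.

1. For $\rho\ge1$ and $\varepsilon\le1/(12\sqrt\kappa)$, every method of reach $\rho$, randomized or not, needs $\Omega(d^{-1/4}m\kappa)$ oracle calls (Theorem 5).

2. For $\rho\ge2$ and $\varepsilon\in(0,1)$, there is a deterministic method of reach $\rho$ that needs $O(d^3m\kappa\ln^3(2mn/\varepsilon))$ calls (Theorem 13). It knows $d$ but not the $S_i$. We bound only its oracle calls, not its arithmetic work.

3. A method is *passive* if it only moves along coordinates already seen in a subgradient. The method of [5] is passive. Such methods need $\Omega(m\min\{m,n\})$ calls for $\varepsilon<1/(2\sqrt n)$, whatever their reach (Observation 1).

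For $m=n$ large, $d$ fixed and $\varepsilon=1/n$, this gives the following picture. A tilde hides logarithmic factors.

| Active subspaces | Methods | Oracle calls |
|---|---|---|
| known | all | $\tilde\Theta(n)$, see [3] |
| unknown | reach $\sqrt n$ | $\tilde\Theta(n)$ |
| unknown | constant reach $\rho\ge2$ | $\tilde\Theta(n^{5/4})$ |
| unknown | passive | $\Omega(n^2)$ |

So passive learning can be improved by a polynomial factor. But at constant reach, no method comes within logarithmic factors of one that knows the dependencies.

### 1.1 Literature overview

Fischer and Helmberg [6] track dependencies between terms and variables in a bundle method for Lagrangian relaxation. Fischer [5] carries the idea over to general oracles and proves convergence, without a bound on the number of calls.

The closest complexity result is due to Dong, Jiang, Lee, Padmanabhan and Ye [3]. Given the $S_i$, they solve (P) with $O(md\ln(md/\varepsilon))$ calls. A distributed version is in [7]. For unknown $S_i$, the best earlier bound known to us that is logarithmic in $1/\varepsilon$ is $O(mn\ln(m/\varepsilon))$, obtained by applying a cutting plane method to $f$. We know of no earlier lower bound that separates known from unknown active subspaces for methods with arbitrary search directions. Dorn [4] studies a different kind of hidden sparsity, namely a small unknown set of exceptional terms.

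Our hard instances use chains with a small slack in each link, as in Woodworth and Srebro [13] and, in spirit, Nemirovski [12]. The usual way to hide such a chain is a random rotation, which would destroy sparsity. We hide it among the links of a random permutation instead. The principle that chains of random pointers must be followed sequentially is familiar from cryptography [10]. To bound conditional probabilities we use the switching technique of random graph theory [11].

Our method takes from [3] the idea of combining an outer cutting plane model with inner models whose progress is measured by the volumes of their polars. Its candidates are those of a level bundle method [8]. The count in Lemma 11 has the same exponent $2/3$ as ball-oracle acceleration [2], and both rest on Hölder's inequality. The new ingredient is a region on which the guessed dependencies are certified. It is extended only rarely, and its certificates are reused.

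### 1.2 Outline of this paper

Section 2 fixes the model and deals with passive methods. The lower bound is proved in Section 3. Section 4 describes a method for a single target level, which is analyzed in Section 5 and turned into the final algorithm in Section 6. Section 7 lists open questions.

## 2 Oracle framework and notation

A method chooses each call $(i,x)$, and finally its output, from the previous answers and possibly from random bits. It *solves (P) with $Q$ calls* if, on every instance and for every valid oracle, it makes at most $Q$ calls and returns an $\varepsilon$-optimal point with probability at least $2/3$.

Lower bounds in this model also hold for asynchronous methods with any number of master and oracle processes. Indeed, fix the running times of the processes independently of the instance. A sequential method can then simulate the asynchronous one by holding back each answer until it is due.

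### 2.1 Notation

- We write $[k]:=\{1,\dots,k\}$. Norms are Euclidean, and $\omega_k$ is the volume of the unit ball in $\mathbb R^k$.
- For $J\subseteq[n]$, the subvector of $x$ on $J$ is $x_J$, and $\bar J:=[n]\setminus J$. For $p\in\mathbb R^J$, the point $(p,y_{\bar J})$ agrees with $p$ on $J$ and with $y$ elsewhere.
- The polar of a set $C$ is $C^\circ:=\{y:\langle y,w\rangle\le1\text{ for all }w\in C\}$.
- Constants in $O(\cdot)$ are absolute.

In all our hard instances the terms are non-negative, and the oracle returns the subgradient $0$ wherever the value is $0$.

### 2.2 Passive methods

Formally, a method is passive if each evaluation point, and the output, is supported on the union of the supports of the subgradients returned so far. Each candidate in [5] differs from a center by a linear combination of received subgradients, and each new center is a candidate. So that method is passive when started at $0$. The classical chain argument (cf. [13] and Section 1.2 of [3]) applies to such methods.

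**Observation 1.** *Let $m\ge2$, $K:=\min\{n,\lfloor m/2\rfloor\}$ and $\varepsilon<1/(2\sqrt K)$. A passive method needs more than $mK/16$ calls to solve (P).*

*Proof.* Place the functions

$$h_1:=\tfrac12\max\{0,K^{-1/2}-x_1\},\qquad h_j:=\tfrac12\max\{0,x_{j-1}-x_j\},\quad j=2,\dots,K,$$

at distinct random indices, and let all other terms be zero. Then $f^*=0$ is attained in $B$, and $x_K=0$ implies $f(x)\ge1/(2\sqrt K)$.

Let phase $j$ consist of the calls made while exactly the coordinates in $[j-1]$ have been seen. It can only end with a call to $h_j$. Up to the first such call in this phase, the run is the same as if $h_j,\dots,h_K$ were zero. Given the positions of $h_1,\dots,h_{j-1}$, the position of $h_j$ is uniform on at least $m/2$ indices. So phase $j$ is completed within $m/8$ calls with probability at most $1/4$.

Success within $mK/16$ calls requires at least $K/2$ such short phases. By Markov's inequality this has probability at most $1/2$. □

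## 3 The lower bound

A general method can guess coordinates, enter a chain at many places, and follow all the pieces at once. We therefore surround the chain with many irrelevant links that look exactly like the relevant ones.

### 3.1 The instances

Set

$$M:=m-1,\qquad N:=\min\{n,\lfloor M/8\rfloor\},\qquad K:=\left\lfloor\left(N/(32\rho^2)\right)^{1/4}\right\rfloor.$$

Until Section 3.3 we assume $K\ge1$, so $N\ge32$ and $M\ge256$. Let $\sigma:=(2K)^{-3/2}$ and $s:=4\rho^2/\sigma^2=32\rho^2K^3$. Then

$$Ks\le N. \tag{1}$$

Draw a permutation $\pi$ of $[N]$ and an injection $\phi\colon[N]\to[M]$ uniformly and independently. The triples $(\phi(a),a,\pi(a))$ are the *links*. Such a link has *index* $\phi(a)$ and *ends* $a$ and $\pi(a)$. It leaves the node $a$ and enters the node $\pi(a)$. Define

$$f_{\phi(a)}(x):=\tfrac12\max\{0,\,x_a-x_{\pi(a)}-\sigma\},\qquad f_m(x):=\tfrac12\max\{0,\,2K\sigma-x_1\},$$

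and let the remaining terms be zero. All terms are convex, $1$-Lipschitz, and depend on at most two variables. Write $a_j:=\pi^j(1)$ and

$$\Lambda(x):=\{a\in[N]:|x_a|\ge\sigma/2\}.$$

If $\|x\|\le\rho$, then $|\Lambda(x)|\le s$. The term of a link with no end in $\Lambda(x)$ vanishes near $x$.

**Observation 2.** *The minimum $f^*=0$ is attained in $B$. If $f(x)\le1/(12\sqrt K)$, then $a_0,\dots,a_{K-1}\in\Lambda(x)$.*

*Proof.* Let $l$ be the length of the cycle of $\pi$ through $1$. Put $x^*_{a_j}:=\sigma\max\{0,2K-j\}$ for $0\le j<l$, and let all other coordinates be zero. Then $f(x^*)=0$ and $\|x^*\|^2\le(2K)^3\sigma^2=1$.

For $j<\min\{K,l\}$, adding $f_m$ and the terms of the first $j$ links of the cycle gives $2f(x)\ge(2K-j)\sigma-x_{a_j}$. Since $1/(12\sqrt K)\le K\sigma/4$, we get $x_{a_j}\ge K\sigma/2\ge\sigma/2$. These nodes include all of $a_0,\dots,a_{K-1}$. □

### 3.2 The search game

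We pass to a game that reveals at least as much as the oracles. Initially all links are *closed*. To *open* a link means to announce its triple. The game has the following steps.

(G1) **Query.** The player names $i\in[M]$ and $\Lambda\subseteq[N]$ with $|\Lambda|\le s$. If a closed link has index $i$ and an end in $\Lambda$, it is opened. Otherwise all pairs $(i,a)$ with $a\in\Lambda$ are *marked*.

Let $\mu(a)$ be the number of marked pairs $(i,a)$. The node $a$ is *heavy* if $\mu(a)\ge M/8$. After each query, the next two steps are repeated as long as possible, one link at a time and in a fixed order of the nodes.

(G2) Open the link leaving a heavy node, if it is closed.

(G3) Open the link entering a heavy node, if it is closed.

Thus every end $a$ of a closed link always satisfies $\mu(a)<M/8+1$. The player *wins* if the links leaving $a_0,\dots,a_{K-1}$ are all open.

Fix a deterministic player. Given the history, $(\pi,\phi)$ is uniform on the set $\Omega$ of configurations that contain the open links and have no closed link $(i,a,b)$ with $(i,a)$ or $(i,b)$ marked.

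**Lemma 3.** *Suppose at most $N/4$ links are open. Given the history, any fixed triple $(i,a,b)$ is a closed link with probability at most $8/(MN)$.*

*Proof.* Let $\Omega_0\subseteq\Omega$ consist of the configurations in which $(i,a,b)$ is a closed link. Take one of them and choose another closed link $(i',a',b')$. There are at least $N/2$ choices. Replace the two links by

$$(i_1,a,b')\quad\text{and}\quad(i_2,a',b),$$

where $i_1\ne i_2$ are unused indices such that none of $(i_1,a)$, $(i_1,b')$, $(i_2,a')$, $(i_2,b)$ is marked. For each of $i_1$ and $i_2$ there are at least $M-N-2(M/8+1)-1\ge M/2$ choices.

The resulting configuration lies in $\Omega$. It determines $b'$ and $i_1$ through the link leaving $a$, and $a'$ and $i_2$ through the link entering $b$. Together with $i'$, it therefore determines the original configuration and all choices. Hence $|\Omega_0|\cdot\frac N2\cdot\frac{M^2}4\le M|\Omega|$. □

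**Lemma 4.** *A player who makes at most $Q\le MK/1000$ queries wins with probability less than $1/2$.*

*Proof.* At most $Qs$ pairs are ever marked, so at most $8Qs/M$ nodes become heavy. By (1),

$$Qs\le MN/1000. \tag{2}$$

Until the player has won, let $D<K$ be the least number for which the link leaving $a_D$ is closed, and set

$$\Phi:=\min\{K,\ D+192\,\mu(a_D)/M\}.$$

After a win set $\Phi:=K$. Initially $\Phi=0$. We stop the game as soon as $\Phi=K$ or more than $N/4$ links are open. Lemma 3 then applies before each step, and it suffices to bound the probability of such a stop.

The open links divide $[N]$ into directed cycles and paths, where single nodes count as paths. The node $a_D$ is the last node of the path containing $1$, and $\pi(a_D)$ is the first node of some path. For a path $\Pi$ with first node $b$ and last node $e$, define

$$G(b):=\begin{cases}K,&1\in\Pi,\\ |\Pi|+192\,\mu(e)/M,&\text{otherwise,}\end{cases}$$

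where $|\Pi|$ is the number of nodes. After a link from $a_D$ to $b$ is opened, the new value of $\Phi$ is at most $D+G(b)$. Opening any other link leaves $\Phi$ unchanged. By (2),

$$\sum_bG(b)\le K+N+192\,Qs/M\le3N.$$

We now bound the conditional expectation of the increase of $\Phi$ in each kind of step.

- In (G1), new marks contribute at most $192/M$. Opening a link contributes at most $\frac8{MN}\cdot3N$ in expectation. The total is at most $216/M$.
- In (G2), nothing changes unless the heavy node is $a_D$. In that case $\Phi\ge D+24$ before the step. Summing Lemma 3 over $i$ shows that each value of $\pi(a_D)$ has probability at most $8/N$. So the expected new value is at most $D+24$, and the expected increase is at most $0$.
- In (G3), the link leaves $a_D$ with probability at most $8/N$. The expected increase is at most $8K/N$.

At the end of the game we therefore have

$$\mathbb E\,\Phi\le\frac{216\,Q}M+\frac{8Qs}M\cdot\frac{8K}N\le0.28\,K,$$

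so $\Phi=K$ has probability at most $0.28$.

By Lemma 3, a query opens a link with probability at most $2sN\cdot8/(MN)=16s/M$. Steps (G2) and (G3) open at most $16Qs/M$ links in total. The expected number of open links is thus at most $32Qs/M\le0.032N$. It exceeds $N/4$ with probability at most $0.128$. The claim follows from $0.28+0.128<1/2$. □

### 3.3 The number of oracle calls

**Theorem 5.** *Let $2\le d\le n\le dm$, $\rho\ge1$ and $\varepsilon\le1/(12\sqrt\kappa)$. A method of reach $\rho$ needs at least $m\kappa/(48000\,d^{1/4})$ calls to solve (P). This holds even if each term is a maximum of two affine functions of at most two variables.*

*Proof.* Suppose the method needs $Q_0$ calls. We first show $Q_0\ge m/3$. Let one random term be $\max\{0,1-\theta x_1\}$ with a random sign $\theta$, and let the others be zero. The method calls this term with probability at most $Q_0/m$. If it does not, it succeeds with probability at most $1/2$. Hence $2/3\le1/2+Q_0/(2m)$.

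Now let $K\ge2000$ and use the instances of Section 3.1. Fix the random bits so that the method succeeds with probability at least $2/3$ over $(\pi,\phi)$. A player simulates a call $(i,x)$ with $i\le M$ by the query $(i,\Lambda(x))$. Afterwards, either $i$ is the index of an open link and $f_i$ is known, or the value and subgradient are zero. The term $f_m$ is known from the start.

When the method returns $x$, the player queries $(i,\Lambda(x))$ for all $i\in[M]$. Since $K\le\kappa$, Observation 2 shows that the player wins whenever the method succeeds. Lemma 4 gives $Q_0+M>MK/1000$, so $Q_0\ge MK/2000$.

The two bounds yield $Q_0\ge m(K+1)/8000$ for every $K\ge0$. Finally, $N+1\ge\min\{m,n\}/8\ge n/(8d)$ and $N<32\rho^2(K+1)^4$. Thus $n/\rho^2\le264\,d(K+1)^4$, and $\kappa\le6d^{1/4}(K+1)$. □

## 4 The probing level method

From now on let $\rho\ge2$ and $\varepsilon\in(0,1)$. After one call per term we may assume $f_i(0)=0$. Then $|f_i|\le1$ on $B$ and $f^*\in[-m,0]$. Put $\eta:=\varepsilon/4$ and $\lambda:=\ln(2mn/\varepsilon)$.

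Given a level $\ell\in[-m,0]$, the method of this section either finds $\hat x\in B$ with $f(\hat x)\le\ell+\eta$ or proves $f^*>\ell-\eta$. It uses the constants

$$T:=\ln\frac{2m}\eta,\qquad\delta:=\frac\eta{4m(d+1)},\qquad r:=\frac1{8\sqrt d\,\kappa^{3/2}},\qquad q:=\left(\frac Tr\right)^{2/3}=4d^{1/3}T^{2/3}\kappa.$$

The choice of $r$ balances two costs. Ignoring $d$ and logarithms, excluding hidden dependencies within a margin $r$ takes $1+nr^2/\rho^2$ calls per term. With this margin, the certified region has to be extended $r^{-2/3}$ times.

### 4.1 The probes

We use the restricted isometry property of random sign matrices ([1], Lemma 5.1 and Theorem 5.2) in the following form. There is a set $\Xi\subseteq\{\pm1\}^n$ of size $O(d\ln(2n))$ such that every $g$ with at most $d$ non-zero entries satisfies $|\langle g,\xi\rangle|\ge\|g\|/2$ for some $\xi\in\Xi$.

Divide $[n]$ into blocks of size at most $\lfloor\rho^2\kappa^3\rfloor$. At most $1+2n/(\rho^2\kappa^3)\le3\kappa$ blocks are needed. A *probe* is a vector that equals $\pm\frac34\kappa^{-3/2}\xi$ on one block, for some $\xi\in\Xi$, and is zero elsewhere. The set $W$ of probes has size $O(d\kappa\lambda)$, and each probe has norm at most $3\rho/4$.

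The method keeps a growing finite set $X\subseteq B$ with $0\in X$. It defines the *test vectors* $Y$ and the *certified region* $Z$ by

$$Y:=W\cup\tfrac32X,\qquad Z:=\operatorname{conv}X+rB.$$

**Lemma 6.** *Let $J\subseteq[n]$ and $p\in\mathbb R^J$. Suppose that for each $y\in Y$ the function $f_i$ has a subgradient at $(p,y_{\bar J})$ that is supported in $J$. Then $f_i(p,u_{\bar J})=f_i(p,0)$ for all $u\in Z$.*

*Proof.* Each $y_{\bar J}$ with $y\in Y$ minimizes the convex function $f_i(p,\cdot)$, and so does every convex combination of these points. Since $0\in Y$, it suffices to show that each $u\in Z$ agrees on $S_i$ with a point of $\operatorname{conv}Y$.

Let $g$ be supported in $S_i$. Its restriction to some block has norm at least $\|g\|/\sqrt d$, so

$$\max_{w\in W}\langle g,w\rangle\ge\tfrac34\kappa^{-3/2}\cdot\frac{\|g\|}{2\sqrt d}=3r\|g\|.$$

Hence the projection of $\operatorname{conv}W$ to $\mathbb R^{S_i}$ contains the ball of radius $3r$. Now write $u=\frac23\cdot\frac32x+\frac13\cdot3e$ with $x\in\operatorname{conv}X$ and $\|e\|\le r$. □

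### 4.2 The master problem

The *outer model* is the convex set

$$P:=\Big\{(z,t)\in B\times[-2,2]^m:\ \sum_{i=1}^mt_i\le\ell,\ \ t_i\ge h(z)\text{ for all }h\in\mathcal B_i,\ i\in[m]\Big\}.$$

Here the bundle $\mathcal B_i$ is a growing set of affine minorants of $f_i$, initially empty. While $P$ has positive volume, we derive two points from it.

- The *candidate* $\bar x$ is the point of least norm in the projection of $P$ to $\mathbb R^n$.
- The *target* $(\tilde z,\tilde t)\in P$ is the centroid of the probability density on $P$ proportional to $e^{-\beta\|z\|^2}$, where $\beta:=(n+m)q$.

The next estimate is a standard property of log-concave densities.

**Observation 7.** $\|\tilde z\|^2\le\|\bar x\|^2+1/q$.

*Proof.* Let $V(z,t):=\beta(\|z\|^2-\|\bar x\|^2)$. Shrink $P$ by a factor $\theta\in(0,1]$ towards a point of $P$ where $V=0$. Convexity gives

$$\int_Pe^{-V}\ge\theta^{n+m}\int_Pe^{-\theta V},$$

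with equality at $\theta=1$. So the derivative of the right-hand side at $\theta=1$ is non-negative, which means $\mathbb EV\le n+m$. Jensen's inequality completes the proof. □

We also need Grünbaum's inequality for log-concave densities ([9], Lemma 5.12): a halfspace whose interior does not contain the centroid has probability at most $1-1/e$. Note that $1-1/e<e^{-1/3}$.

### 4.3 The inner models

The method keeps a *center* $\hat x\in B$ and, for each term, the following data:

- a set $J_i\subseteq S_i$ of known coordinates,
- a number $v_i$, which will be an upper bound on $f_i(\hat x)$,
- a finite set $A_i\subseteq\mathbb R^{J_i}$ of *anchors*,
- a convex body $C_i\subseteq\mathbb R^{J_i}\times\mathbb R$, the *inner model*, whose interior contains $w_i:=(\hat x_{J_i},v_i)$.

Write $c_i:=(\tilde z_{J_i},\tilde t_i)$. Let $\zeta_i$ be the centroid of $(C_i-w_i)^\circ$, and put

$$\psi_i:=\ln\operatorname{vol}(C_i-w_i)^\circ.$$

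As a function of $w_i$, this is the universal barrier of $C_i$. We recall two of its properties.

**Observation 8.** *For fixed $C_i$, the function $\psi_i$ is smooth in $w_i$ with gradient $(|J_i|+2)\zeta_i$. It tends to infinity at the boundary of $C_i$.*

*Proof.* For small $h$, the map $y\mapsto y/(1-\langle y,h\rangle)$ takes $(C_i-w_i)^\circ$ onto $(C_i-w_i-h)^\circ$. Its Jacobian determinant is $(1-\langle y,h\rangle)^{-(|J_i|+2)}$. Differentiating the resulting integral at $h=0$ gives the first claim. As $w_i$ approaches the boundary, the polar contains a fixed ball and points of unbounded norm, which gives the second. □

To *reset* term $i$ means to increase $v_i$ by $2\delta$, set $A_i\leftarrow\{\hat x_{J_i}\}$, and let $C_i$ be the ball of radius $\delta$ around the new $w_i$.

A call to $f_i$ is a *discovery* if the returned subgradient is not supported in $J_i$. In that case its support is added to $J_i$ and then term $i$ is reset. Every subgradient of $f_i$ is supported in $S_i$, so each term has at most $d$ discoveries.

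### 4.4 The main loop

**Algorithm 1: Probing level method**

**Input:** Level $\ell\in[-m,0]$.

**Initialization:** Set $\hat x\leftarrow0$, $X\leftarrow\{0\}$ and the clock $\tau\leftarrow0$. For each $i$ set $J_i\leftarrow\emptyset$, $\mathcal B_i\leftarrow\emptyset$, $v_i\leftarrow0$, and reset $i$.

**Main loop:** Repeatedly perform the first applicable step.

(A1) **Test.** If, for some $i$, a pair $(p,y)\in A_i\times Y$ has not been tested since the last reset of $i$, call $f_i$ at $(p,y_{\bar J_i})$. If this is a discovery, handle it as above.

(A2) **Stop.** If $\operatorname{vol}P<V_0:=\omega_n(\delta/2)^n\delta^m$, report $f^*>\ell-\eta$. Otherwise, if $\tau=T$, return $\hat x$.

(A3) **Checkpoint.** If $\operatorname{dist}(\hat x,\operatorname{conv}X)\ge r$, add $\hat x$ and $\bar x$ to $X$.

(A4) **Model update.** If $\langle\zeta_i,c_i-w_i\rangle\ge1$ for some $i$, call $f_i$ at $(\tilde z_{J_i},0)$, obtaining a value $\varphi$ and a subgradient $g$.

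- If this is a discovery, handle it as above.
- Otherwise, if $\varphi>\tilde t_i$, add the *cut* $z\mapsto\varphi+\langle g,z-\tilde z\rangle$ to $\mathcal B_i$.
- Otherwise, add $\tilde z_{J_i}$ to $A_i$ and set $C_i\leftarrow\operatorname{conv}(C_i\cup\{c_i\})$. We call this an *extension*.

(A5) **Move.** Advance the clock and move along the segment given by

$$\frac{\mathrm d}{\mathrm d\tau}(\hat x,v)=(\tilde z,\tilde t)-(\hat x,v),$$

until one of (A2)–(A4) applies.

The cut in (A4) is a minorant of $f_i$ because $g$ is supported in $J_i$. During a move, $P$ and the $C_i$ are fixed and no oracle is called. Since (A4) does not apply, Observation 8 gives

$$\frac{\mathrm d\psi_i}{\mathrm d\tau}=(|J_i|+2)\langle\zeta_i,c_i-w_i\rangle\le d+2. \tag{3}$$

So $w_i$ stays in the interior of $C_i$, and the move is well defined.

Anchors have norm at most $1$, and test vectors have norm at most $3\rho/4$. Every evaluation point thus has squared norm at most $1+9\rho^2/16\le\rho^2$. Hence the method has reach $\rho$.

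## 5 Convergence analysis

We first show that both answers in (A2) are correct, although $J_i$ may never equal $S_i$. Then we count the steps.

### 5.1 Correctness

**Lemma 9.** *At all times $\hat x\in Z$ and $f_i(\hat x)\le v_i$ for all $i$.*

*Proof.* Both claims hold before the initial resets. Steps (A1)–(A4) do not change $\hat x$, decrease $v$ or shrink $Z$. So consider a move, and assume the claims hold up to its start. The move ends at the latest when $\operatorname{dist}(\hat x,\operatorname{conv}X)=r$, so $\hat x$ stays in $Z$.

Fix $i$ and consider the convex set

$$E_i:=\{(p,t):f_i(p,u_{\bar J_i})\le t\text{ for all }u\in Z\}.$$

We show $C_i\subseteq E_i$. Step (A1) does not apply, and no discovery has occurred for term $i$ since its last reset. Hence Lemma 6 applies to every anchor in $A_i$. A point $(p,t)$ added by an extension satisfies $f_i(p,0)\le t$, so it lies in $E_i$.

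Let $x^0\in Z$ be the center at the last reset, $p^0:=x^0_{J_i}$, and let $v^0$ be the value of $v_i$ just after that reset. For all $u\in Z$, Lemma 6 gives

$$f_i(p^0,u_{\bar J_i})=f_i(x^0)\le v^0-2\delta.$$

By Lipschitz continuity, the ball of radius $\delta$ around $(p^0,v^0)$ lies in $E_i$. Thus $C_i\subseteq E_i$. Since $w_i\in C_i$ and $\hat x\in Z$ throughout the move, we obtain $f_i(\hat x)\le v_i$. □

**Lemma 10.** *If Algorithm 1 returns $\hat x$, then $f(\hat x)\le\ell+\eta$. If it reports $f^*>\ell-\eta$, the report is true.*

*Proof.* Let $\gamma:=\sum_iv_i-\ell$. Before the initial resets $\gamma\le m$. During moves $\mathrm d\gamma/\mathrm d\tau\le-\gamma$, because $\sum_i\tilde t_i\le\ell$. All resets together add at most $2\delta m(d+1)=\eta/2$. By Lemma 9, at time $T$ we have

$$f(\hat x)-\ell\le\gamma\le me^{-T}+\eta/2=\eta.$$

Now suppose $f(x^*)\le\ell-\eta$ for some $x^*\in B$. Since $2m\delta\le\eta$, the set $P$ always contains every $(z,t)$ with $z\in B$, $\|z-x^*\|\le\delta$ and $f_i(z)\le t_i\le f_i(z)+\delta$ for all $i$. The admissible $z$ include a ball of radius $\delta/2$. So $\operatorname{vol}P\ge V_0$, and no report is made. □

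### 5.2 The number of steps

Each checkpoint causes new tests for every term, so the following bound is the main point of the analysis.

**Lemma 11.** *Step (A3) is performed at most $2q$ times.*

*Proof.* Suppose it is performed at least $H$ times. Let $\tau_k$, $\hat x^k$ and $\bar x^k$ be the clock, center and candidate at the $k$-th checkpoint. The index $k=0$ refers to the initialization, where $\hat x^0=\bar x^0=0$. As $P$ shrinks, the numbers $\nu_k:=\|\bar x^k\|^2\in[0,1]$ are non-decreasing.

Consider a move between checkpoints $k$ and $k+1$. Its point $\tilde z$ lies in the convex set of which $\bar x^k$ is the point of least norm. Together with Observation 7, this gives

$$\|\tilde z-\bar x^k\|^2\le\|\tilde z\|^2-\nu_k\le\nu_{k+1}-\nu_k+1/q.$$

We compare the center with

$$y(\tau):=\bar x^k+e^{-(\tau-\tau_k)}(\hat x^k-\bar x^k)\in\operatorname{conv}X.$$

The difference $\hat x-y$ vanishes at $\tau_k$ and has derivative $(\tilde z-\bar x^k)-(\hat x-y)$. At $\tau_{k+1}$ its norm is at least $r$. Therefore

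$$r\le(\tau_{k+1}-\tau_k)\,(\nu_{k+1}-\nu_k+1/q)^{1/2}.$$

Raise this to the power $2/3$ and sum over $k=0,\dots,H-1$. Hölder's inequality yields

$$Hr^{2/3}\le T^{2/3}(1+H/q)^{1/3}.$$

By the definition of $q$ this reads $(H/q)^3\le1+H/q$, so $H\le2q$. □

**Lemma 12.** *Algorithm 1 terminates after $O(d^3m\kappa\lambda^2)$ oracle calls.*

*Proof.* *Cuts.* Each cut removes the target from $P$. By Grünbaum's inequality, it multiplies $\int_Pe^{-\beta\|z\|^2}$ by at most $e^{-1/3}$. This integral is at most $\omega_n4^m$ initially, and at least $e^{-\beta}V_0$ before each cut. Using $n\le dm$, the number of cuts is at most

$$1+3\big(\beta+(n+m)\ln(4/\delta)\big)=O(d^2m\kappa\lambda).$$

*Anchors.* An extension intersects $(C_i-w_i)^\circ$ with the halfspace $\{y:\langle y,c_i-w_i\rangle\le1\}$. The interior of this halfspace does not contain $\zeta_i$, so $\psi_i$ decreases by at least $1/3$.

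Put $k:=|J_i|+1\le d+1$. Just after a reset, $\psi_i=\ln\omega_k+k\ln(1/\delta)$. We always have $|v_i|\le3$, because $|\tilde t_i|\le2$ and the resets add at most $1$ to $v_i$ in total. So all points of $C_i$ have norm at most $5$, and $\psi_i\ge\ln\omega_k-k\ln10$.

Term $i$ is reset at most $d+1$ times. By (3), all moves together raise $\psi_i$ by at most $(d+2)T$. Hence term $i$ has at most

$$3(d+1)^2\ln(10/\delta)+3(d+2)T=O(d^2\lambda)$$

extensions, and $O(d^2\lambda)$ anchors over the whole run.

*Calls.* By Lemma 11 we have $|Y|\le|W|+4q+1=O(d\kappa\lambda)$. Each anchor is tested at most once with each test vector, so (A1) makes $O(d^3m\kappa\lambda^2)$ calls. Each call in (A4) yields a cut, an extension, or one of at most $dm$ discoveries.

Finally, each move is followed by one of (A2)–(A4). These steps occur finitely often, so the algorithm terminates. □

## 6 The final algorithm

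It remains to find the right level, which we do by bisection.

**Algorithm 2: Bisection on the level**

**Initialization:** Set $f_{\rm low}\leftarrow-m$, $f_{\rm up}\leftarrow0$ and $x\leftarrow0$.

**Main loop:** While $f_{\rm up}-f_{\rm low}>\varepsilon$, run Algorithm 1 with $\ell=(f_{\rm low}+f_{\rm up})/2$. If it returns $\hat x$, set $x\leftarrow\hat x$ and $f_{\rm up}\leftarrow\ell+\eta$. Otherwise set $f_{\rm low}\leftarrow\ell-\eta$.

**Return** $x$.

**Theorem 13.** *Let $2\le d\le n\le dm$, $\rho\ge2$ and $\varepsilon\in(0,1)$. Algorithm 2 is deterministic, has reach $\rho$, and solves (P) with $O(d^3m\kappa\ln^3(2mn/\varepsilon))$ calls, without knowing the sets $S_i$.*

*Proof.* The intervals $[f_{\rm low},f_{\rm up}]$ are nested, so all levels lie in $[-m,0]$. By Lemma 10 we always have $f_{\rm low}\le f^*\le f(x)\le f_{\rm up}$. After $k$ rounds the interval has length at most $2^{-k}m+2\eta$. Since $2\eta=\varepsilon/2$, there are $O(\lambda)$ rounds. Lemma 12 bounds the calls in each. □

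Combining Theorems 5 and 13 gives the complexity.

**Corollary 14.** *Fix $d\ge2$, and let $d\le n\le dm$, $\rho\ge2$ and $0<\varepsilon\le1/(12\sqrt\kappa)$. The least number of calls with which a method of reach $\rho$ solves (P) with unknown active subspaces is*

$$m\left(1+\frac{n^{1/4}}{\sqrt\rho}\right)$$

*up to constants depending on $d$ and a factor of at most $\ln^3(2mn/\varepsilon)$. This holds both for deterministic and for randomized methods.*

## 7 Summary and future research

For terms with a fixed number of variables and at high accuracy, we have determined up to logarithms how many oracle calls are needed when the active subspaces must be learned. The price of not knowing them is a factor $1+n^{1/4}/\sqrt\rho$ at reach $\rho\ge2$. Neither randomization nor asynchrony removes it. The passive rule of [5] can pay a factor of order $\min\{m,n\}$, so evaluations along coordinates not yet seen in any subgradient are necessary to attain the optimum.

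Several questions remain. Our bounds differ by a polynomial in $d$, and the upper bound does not cover $1\le\rho<2$. In particular, we do not know whether the exponent $1/4$ can be attained for general convex terms when the oracles are available only on $B$.

Algorithm 1 also uses exact centroids and a known Lipschitz bound, and it waits for its tests before moving. However, the tests of one anchor do not depend on each other and could run in parallel. It would be useful to add such tests to the supervisor process of [5] and obtain the same bound with quadratic master problems.
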